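\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bc}{\mathbf{c}}

\title{\bf Limits of smooth regulators in robust local tracking\\ for Koopman bilinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a single-input single-output bilinear system with $M$ states can track small sinusoids of known frequency when all its matrices carry small errors. Regulators use error feedback, are of class $C^k$ with $k\ge1$, and must make the linearized closed loop Hurwitz. Let $h=\lfloor (M+1)^2/2\rfloor$. First, we prove that around every nominal system, a regulator of order $3\le\nu\le 2kh$ leaves a worst-case steady-state error, in the $C^1$ norm, of at least a constant times $\alpha^{\lceil\nu/2\rceil}$ at amplitude $\alpha$. In particular, no $C^\infty$ regulator of finite order tracks exactly. We then show that the bound is sharp for almost every nominal system with a Hurwitz drift matrix: a linear regulator attains this rate, and for finite $k$ a $C^k$ regulator of order $2kh+1$ tracks exactly. In an example with an exact Koopman representation, an uncertain actuator gain alone excludes exact $C^\infty$ regulators.
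\end{abstract}

\section{Introduction}
Robustness is a main attraction of output regulation. For linear systems, one copy of the exosystem per output gives exact tracking for all plants near the nominal one \cite{FW,Davison}. For nonlinear systems \cite{IB}, robust local regulation requires a finite-dimensional system, with detectable linearization, that generates the steady-state inputs of all nearby plants \cite{BDIK}. A linear generator suffices when these inputs have finitely many harmonics. Otherwise, one may keep finitely many harmonics and accept an error \cite{Huang,APM}, or look for a nonlinear internal model \cite{HC,BI,MPI}.

The Koopman operator turns some nonlinear systems into finite-dimensional bilinear ones. Kieboom, Bartzioka and Jafarian \cite{KBJ} use this representation to reject matched disturbances with a linear controller. They propose two extensions, namely reference tracking and errors in the bilinear model. Each is inexpensive on its own. Their rejection result survives small errors in the matrices, since the matrices enter their conditions only through open requirements. For a known stable plant, tracking is typically possible with a regulator whose order is that of the exosystem \cite{NW}.

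We study the two extensions together, for scalar input and output and a small sinusoidal reference of known frequency. As in \cite{KBJ}, the regulator measures only the error and the linearized closed loop must be Hurwitz, but the regulator may be nonlinear. For a model with $M$ states whose matrices are all uncertain, we prove that exact tracking by a $C^k$ regulator requires at least
\begin{equation}\label{eq:order}
2k\left\lfloor (M+1)^2/2\right\rfloor+1
\end{equation}
states. For almost every model with a Hurwitz drift matrix, this number suffices. For the same models and every order $\nu\ge3$ below \eqref{eq:order}, no $C^k$ regulator improves on the error exponent of a linear one. For a ten-dimensional model, the size used in \cite{KBJ}, the threshold is $120k+1$.

The closest negative results we know of are the following. Bin, Astolfi and Marconi \cite{BAM} exhibit a problem with no smooth finite-dimensional robust regulator. Their stability requirement is weaker than ours, but they allow arbitrary continuous perturbations, which form an infinite-dimensional set. Zha and Zhang \cite{ZZ} show that finitely many uncertain parameters in a linear time-varying plant can defeat every finite-dimensional \emph{linear} internal model. Natarajan and Weiss \cite{NW} determine minimal orders for \emph{known} plants. Here the uncertainty is finite-dimensional, the regulator is nonlinear, and the lower bound holds around every nominal model. It cannot follow from counting parameters, since it grows with $k$ while the family of plants stays fixed. The linear regulator that attains it is classical \cite{Davison,Huang}. Our contributions are its optimality and the exact order at which that optimality ends.

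Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} proves the lower and upper bounds. Section \ref{sec:ex} revisits the example of \cite{KBJ}, and Section \ref{sec:con} concludes. A rank computation is given in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
We write $\cP^0$ and $\cP^1$ for the spaces of continuous and of continuously differentiable $2\pi$-periodic functions, with norms $\|u\|_0=\max|u|$ and $\|u\|_1=\|u\|_0+\|\dot u\|_0$. The coefficient of $e^{ijt}$ in the Fourier series of $u$ is $\hat u_j$.

\subsection{Koopman Bilinear Models}
A control-affine system with a suitable finite dictionary of observables is represented exactly by a bilinear system \cite[Lemma 1]{KBJ}. We take this system as the plant:
\begin{equation}\label{eq:plant}
\dot z=Az+Bu+Nzu,\qquad e=Cz-r,
\end{equation}
with $z\in\R^M$, $M\ge1$, and $u,e\in\R$. Its parameter is $\theta=(A,B,N,C)\in\R^{2M^2+2M}$, and a model error is a small change of $\theta$. The reference has a known frequency, which we set to one by rescaling time:
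\begin{equation}\label{eq:ref}
r(t)=we^{it}+\bar we^{-it},\qquad w\in\mathbb{C}\ \text{unknown}.
\end{equation}
For $j\in\mathbb{Z}$, let
\[
\Delta_j(\theta)=\det\begin{bmatrix} ijI-A&-B\\ C&0\end{bmatrix}.
\]
We call $\theta$ \emph{nonresonant} if $CB\ne0$, $\det(\pm iI-A)\neq0$ and $\Delta_j\ne0$ for all $j$. The nonresonant parameters have full measure. They form an open set, because the transmission zeros are locally bounded where $CB\ne0$.

\subsection{Local Output Regulation}
For $k\in\{1,2,\dots,\infty\}$, a \emph{$C^k$ regulator of order $\nu$} is a system
\begin{equation}\label{eq:reg}
\dot\xi=\varphi(\xi,e),\qquad u=\gamma(\xi,e),\qquad \xi\in\R^\nu,
\end{equation}
where $\varphi$ and $\gamma$ are $C^k$ near the origin and vanish there. Its linearization is $\dot\xi=F\xi+Ge$, $u=H\xi+\Gamma e$. It \emph{stabilizes} $\theta_0$ if
\[
A_c=\begin{bmatrix}A+B\Gamma C&BH\\ GC&F\end{bmatrix}
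\]
is Hurwitz at $\theta_0$.

We recall the standard consequences of this property \cite{PWN}. For $\theta$ near $\theta_0$ and small $w$, a fixed small sublevel set of a quadratic Lyapunov function of $A_c$ is forward invariant. By continuity of the Jacobian, the flow contracts exponentially on this set. The set therefore contains exactly one $2\pi$-periodic solution, which attracts it and is $O(|w|)$ in $\cP^1$. Moreover, a small periodic function that satisfies the closed-loop equations up to a residual of size $\eta$ in $\cP^0$ lies within $O(\eta)$ of this solution in $\cP^1$. The constants are uniform in $\theta$.

\subsection{Problem Formulation}
Let $e_{\theta,w}$ be the error along the periodic solution. For a sufficiently small neighborhood $U$ of $\theta_0$, define
\[
\cE_U(\alpha)=\sup\{\|e_{\theta,w}\|_1:\ \theta\in U,\ |w|\le\alpha\}.
\]
The regulator is \emph{robustly exact} at $\theta_0$ if it stabilizes $\theta_0$ and $\cE_U(\alpha)=0$ for some $U$ and some $\alpha>0$. For a stabilizing regulator, this says that $e(t)\to0$ whenever the model error, the reference and the initial state are small.

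\begin{problem}[Robust bilinear tracking]\label{prob}
Given $M$, $k$ and $\nu$, find the fastest decay of $\cE_U(\alpha)$, as $\alpha\to0$, that a $C^k$ regulator of order $\nu$ can achieve. Find also the least order of a robustly exact $C^k$ regulator.
\end{problem}

\section{Robust tracking for bilinear models}\label{sec:main}
We begin with two lemmas on the input that produces zero error. The first is the usual harmonic expansion of a bilinear system (see, e.g., \cite{KGA}), applied to the inverse system and with the denominators recorded.

\begin{lemma}\label{lem:input}
The following hold for $\theta$ near a nonresonant parameter.
\begin{enumerate}
\item Every small $y\in\cP^1$ equals $Cz$ for exactly one small solution $(z,u)\in\cP^1\times\cP^0$ of \eqref{eq:plant}. This solution is analytic in $(y,\theta)$.
\item The inputs obtained for the references \eqref{eq:ref} are the time shifts of a family
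\begin{equation}\label{eq:ustar}
u^*(\eps,\theta)=2\eps\cos t+\sum_{n\ge2}\eps^nu^{(n)}(\theta),\qquad \hat u^*_1=\eps\ge0,
\end{equation}
which is analytic in $(t,\eps,\theta)$. Here $\eps$ and $|w|$ agree up to bounded factors.
\item Each $u^{(n)}$ is a trigonometric polynomial of degree at most $n$, homogeneous of degree $n-1$ in $N$. The function $\Delta_j\hat u^{(n)}_j$ is rational in $\theta$, and its denominator is a product of factors $\det(\pm iI-A)$ and $\Delta_l$ with $|l|<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(z,u)\mapsto(f,y)=(\dot z-Az-Bu,Cz)$ is an isomorphism from $\cP^1\times\cP^0$ to $\cP^0\times\cP^1$. Indeed, $u=(CB)^{-1}(\dot y-CAz-Cf)$, and the remaining equation is the periodically forced zero dynamics, which has no eigenvalue in $i\mathbb{Z}$. The analytic implicit function theorem gives item 1.

For $y=r$ we have $\hat u_1=w/(C(iI-A)^{-1}B)+O(|w|^2)$. Hence $\hat u_1$ can replace $w$ as the parameter, and a time shift makes it nonnegative. Shifting time by $t$ replaces $w$ by $we^{it}$, which gives analyticity in $t$.

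Expand also $z=\sum\eps^nz^{(n)}$. The terms of order $n$ satisfy
\begin{equation}\label{eq:rec}
\dot z^{(n)}-Az^{(n)}-Bu^{(n)}=\sum_{l=1}^{n-1}Nz^{(l)}u^{(n-l)}.
\end{equation}
For $j\ne\pm1$, we solve the $j$-th harmonic of \eqref{eq:rec} together with $C\hat z^{(n)}_j=0$, which divides by $\Delta_j$. For $j=\pm1$, the coefficient $\hat u_j^{(n)}$ is prescribed, and we divide by $\det(ijI-A)$. Induction on $n$ gives \eqref{eq:ustar} and item 3.
\end{proof}

Put $d(0)=2$ and $d(j)=|j|$ for $j\neq0$. Then $\hat u_j^*=c_j(\theta)\eps^{d(j)}+O(\eps^{d(j)+1})$, where $c_j=\hat u_j^{(d(j))}$. With $Z_j=\hat z_j^{(d(j))}$, equation \eqref{eq:rec} gives $c_{\pm1}=1$, $Z_{\pm1}=(\pm iI-A)^{-1}B$, and
\begin{equation}\label{eq:lead}
\begin{aligned}
(\pm ijI-A)Z_{\pm j}&=Bc_{\pm j}+N\sum_{l=1}^{j-1}Z_{\pm l}\,c_{\pm(j-l)},& CZ_{\pm j}&=0\quad(j\ge2),\\
-AZ_0&=Bc_0+N(Z_1+Z_{-1}),& CZ_0&=0.
\end{aligned}
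\end{equation}
These rational functions extend to complex $\theta$, and $c_{-j}=\bar c_j$ for real $\theta$. Define
\[
h=\lfloor (M+1)^2/2\rfloor,\qquad p=M^2+2M-1,\qquad J_n=\{0,\pm2,\dots,\pm n\},\qquad \bc_n=(c_j)_{j\in J_n}.
\]
The number $p$ counts the parameters that remain after changes of state coordinates and of the output scale. The next lemma, proved in the Appendix, shows that $h$ harmonics generically reveal all of them, while $h-1$ harmonics leave a transmission zero free to move through a resonance.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item For almost every real $\theta$, the differential of $\bc_h$ has rank at least $p$.
\item Let $M\ge2$ and $m\ge h$. There is a complex parameter $\theta^\sharp$ at which $\Delta_m=0$, $\det(\pm iI-A)\ne0$, and $\Delta_j\ne0$ for $-m\le j<m$. At $\theta^\sharp$, the holomorphic function $\Delta_mc_m$ is nonzero, and the differentials of $\Delta_m$ and of $c_j$, $j\in J_{h-1}$, are linearly independent.
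\end{enumerate}
\end{lemma}

\subsection{Lower bound on the tracking error}
A regulator with no pole at a given harmonic must compute that harmonic from the rest of its output. The computation is as smooth as the regulator.

\begin{lemma}\label{lem:phi}
Suppose that a $C^k$ regulator makes $A_c$ Hurwitz for some $(A,B,C)$. Let $m$ be an integer such that $im$ is not an eigenvalue of $F$. Then there is a complex-valued $C^k$ function $\Phi$, defined near $0\in\cP^0$, with
\[
\Phi(0)=0,\qquad D\Phi(0)u=\hat u_m,
\]
such that $\Phi(u)=O(\|e\|_0)$ for all small $2\pi$-periodic solutions $(\xi,e,u)$ of \eqref{eq:reg}.
\end{lemma}

\begin{proof}
If $F\xi=\lambda\xi$ and $H\xi=0$ with $\xi\neq0$, then $(0,\xi)$ is an eigenvector of $A_c$. Thus $(H,F)$ is detectable, and we choose $L$ with $F-LH$ Hurwitz. Composition with a $C^k$ function is a $C^k$ map on $\cP^0$. By the implicit function theorem, the equation
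\[
\dot\xi=\varphi(\xi,e)+L\big(u-\gamma(\xi,e)\big)
\]
has a unique small periodic solution $\Xi(u,e)$, which is $C^k$ in $(u,e)\in\cP^0\times\cP^0$. The map $\Omega(u,e)=u-\gamma(\Xi(u,e),e)$ vanishes on the small periodic solutions of \eqref{eq:reg}, so on them $\Omega(u,0)=O(\|e\|_0)$. Its derivative in $u$ at the origin multiplies $\hat u_m$ by
\[
1-H(imI-F+LH)^{-1}L=\frac{\det(imI-F)}{\det(imI-F+LH)}\neq0.
\]
Let $\Phi(u)$ be the $m$-th Fourier coefficient of $\Omega(u,0)$ divided by this number.
\end{proof}

\begin{proposition}\label{prop:lower}
Let a $C^k$ regulator stabilize an arbitrary $\theta_0$. Let $m$ be an integer with $0\le m\le kh$ such that $im$ is not an eigenvalue of $F$. Then, for every sufficiently small neighborhood $U$ of $\theta_0$,
\[
\liminf_{\alpha\to0}\ \alpha^{-d(m)}\cE_U(\alpha)>0.
\]
\end{proposition}

\begin{proof}
We may take $k$ finite. Choose a nonempty open set $U'\subset U$ of nonresonant parameters on which Lemma \ref{lem:input} holds with uniform constants. The closed-loop periodic input produces the output $r+e_{\theta,w}$. By Lemma \ref{lem:input}, it differs from the zero-error input by $O(\|e_{\theta,w}\|_1)$. If the claim fails, Lemma \ref{lem:phi} therefore gives a sequence $\eps\to0$ along which
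\begin{equation}\label{eq:small}
\Phi(u^*(\eps,\theta))=o(\eps^{d(m)})\qquad\text{uniformly for }\theta\in U'.
\end{equation}
All limits in $\eps$ are taken along this sequence. Since $D^k\Phi$ is continuous at the origin, as $v,v'\to0$ we have
\begin{align}
\Phi(v)-\Phi(v')&=\hat v_m-\hat v'_m+o(\|v-v'\|_0),\label{eq:T1}\\
\Phi(v)-\Phi(v')&=\sum_{l=1}^k\frac1{l!}D^l\Phi(v')[v-v']^l+o(\|v-v'\|_0^k).\label{eq:Tk}
\end{align}
The derivatives in \eqref{eq:Tk} are bounded, and we extend them multilinearly to complex arguments.

\emph{Case 1: $m\le2$.} If $m=1$, then $\Phi(u^*)=\eps+o(\eps)$, contrary to \eqref{eq:small}. If $m\in\{0,2\}$, apply \eqref{eq:T1} to $u^*(\eps,\theta)$ and $u^*(\eps,\theta')$, which differ by $O(\eps^2)$. With \eqref{eq:small}, this shows that $c_m$ is constant on $U'$. By \eqref{eq:lead}, however, $c_m$ is a nonzero rational function that is linear in $N$.

\emph{Case 2: $m\ge3$ and $M=1$.} Here $h=2$ and $m\le2k$. In \eqref{eq:lead} we have $Z_j=0$ for $j\ge2$, so $c_m=(N/(A-i))^{m-1}$. Fix $\theta'\in U'$, and let $\theta$ differ from it only in $N$, which ranges over an interval. Apply \eqref{eq:Tk} to $v=u^*(\eps,\theta)$ and $v'=u^*(\eps,\theta')$. The left side and the remainder are $o(\eps^m)$.

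Expand $v-v'$ in powers of $\eps$. A term with $l$ factors and total order $n$ is a polynomial in $N$ of degree at most $n-l$. Terms with $n>m$ contribute $o(\eps^m)$. All other terms have degree at most $m-2$, except the one with $l=1$ and $n=m$, which is $\eps^m(c_m(\theta)-c_m(\theta')+o(1))$. Thus $N^{m-1}$ is a pointwise limit, on an interval, of polynomials of degree at most $m-2$. This is impossible.

\emph{A change of parameters for $M\ge2$.} Now $h\ge4$. Take $\theta^\sharp$ from Lemma \ref{lem:rank} for the index $\max(m,h)$, and write $\bc=\bc_{h-1}$. Choose a list $\ell$ of entries of $\theta$ such that $(\bc,\ell)$ is a coordinate system at $\theta^\sharp$. Its Jacobian determinant is a nonzero rational function. After shrinking $U'$, the pair $(\bc,\ell)$ is therefore also a real chart on $U'$, with $c_j,c_{-j}$ read as real and imaginary parts. Put
\[
\bc^\eps=\Big(\sum_{n=d(j)}^{h-1}\eps^{n-d(j)}\hat u_j^{(n)}\Big)_{j\in J_{h-1}},
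\]
and define $\vartheta(\eps,\theta)$ by $\bc^\eps(\vartheta)=\bc(\theta)$, $\ell(\vartheta)=\ell(\theta)$ and $\vartheta(0,\theta)=\theta$. For $\theta\in U'$ and small $\eps$, it is real and lies in $U'$. Implicit differentiation shows that its Taylor coefficients in $\eps$ are rational in $\theta$ and holomorphic at $\theta^\sharp$. The input $v(\eps,\theta)=u^*(\eps,\vartheta(\eps,\theta))$ has the form
\begin{equation}\label{eq:v}
v(\eps,\theta)=2\eps\cos t+\sum_{j\in J_{h-1}}\eps^{d(j)}c_j(\theta)e^{ijt}+\sum_{n\ge h}\eps^nv^{(n)}(\theta).
\end{equation}
Here $v^{(n)}-u^{(n)}$ is built from the Taylor coefficients of $\vartheta$ and the $\theta$-derivatives of $u^{(l)}$, $l<n$. In particular, it is a trigonometric polynomial of degree less than $n$. By \eqref{eq:small}, $\Phi(v(\eps,\theta))=o(\eps^{d(m)})$ for each $\theta\in U'$.

\emph{Case 3: $3\le m<h$ and $M\ge2$.} Choose $\theta\ne\theta'$ in $U'$ whose coordinates differ only in $c_{\pm m}$. Their inputs \eqref{eq:v} differ by $O(\eps^m)$, so \eqref{eq:T1} gives $c_m(\theta)=c_m(\theta')$, a contradiction.

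\emph{Case 4: $h\le m\le kh$ and $M\ge2$.} We have $\hat v_m^{(m)}=c_m$. By Lemmas \ref{lem:input} and \ref{lem:rank}, every other Fourier coefficient of $v^{(h)},\dots,v^{(m)}$ is rational and holomorphic at $\theta^\sharp$. Let $\psi_1,\dots,\psi_s$ be the monomials of degree at most $k$ in these other coefficients, including the constant $1$.

Fix $\theta'\in U'$, and let $\theta\in U'$ range over the fiber $\bc(\theta)=\bc(\theta')$. By \eqref{eq:v},
\[
v(\eps,\theta)-v(\eps,\theta')=\eps^m\big(c_m(\theta)-c_m(\theta')\big)e^{imt}+b+O(\eps^{m+1}),
\]
where $b=O(\eps^h)$ collects the other terms of order at most $m$. The remainder in \eqref{eq:Tk} is $o(\eps^{kh})$, and hence $o(\eps^m)$. Also $D\Phi(v(\eps,\theta'))e^{imt}\to1$. It follows that
\[
c_m(\theta)=c_m(\theta')-\lim\ \eps^{-m}\sum_{l=1}^k\frac1{l!}D^l\Phi(v(\eps,\theta'))[b]^l .
\]
For each $\eps$, the sum is a linear combination of $\psi_1(\theta),\dots,\psi_s(\theta)$ with coefficients independent of $\theta$. A finite-dimensional space of functions is closed under pointwise limits. Therefore, on each fiber of $\bc$ in $U'$, the function $c_m$ is a linear combination of the $\psi_l$.

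We now carry this relation to $\theta^\sharp$. By Lemma \ref{lem:rank}, one of the coordinate vector fields $Y=\partial/\partial\ell_j$ of the chart $(\bc,\ell)$ satisfies $Y\Delta_m(\theta^\sharp)\neq0$. This field is rational, holomorphic at $\theta^\sharp$, real on $U'$, and tangent to the fibers. Consider the matrix with rows $(Y^n\psi_1,\dots,Y^n\psi_s)$, $n\ge0$. Appending the column $(Y^nc_m)_{n\ge0}$ does not raise its rank at any point of $U'$. All minors are rational, and a rational function that vanishes on $U'$ is zero. Hence the two ranks agree on a dense set of complex parameters.

Take such a parameter close to $\theta^\sharp$, with $\Delta_m\ne0$. There are constants $\lambda_l$ such that $c_m-\sum\lambda_l\psi_l$ and all its derivatives along $Y$ vanish there. Consequently the identity of holomorphic functions
\[
\Delta_mc_m=\Delta_m\sum_l\lambda_l\psi_l
\]
holds along the complex integral curve of $Y$ through that parameter. Since $Y\Delta_m(\theta^\sharp)\ne0$, the curve meets $\{\Delta_m=0\}$ close to $\theta^\sharp$. At the meeting point the right side is zero, while the left side is nonzero by Lemma \ref{lem:rank}. This contradiction completes the proof.
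\end{proof}

\subsection{Controller synthesis}
The matching constructions use the following assumption. By Lemma \ref{lem:rank}, it holds for almost every parameter with $A$ Hurwitz.

\begin{assumption}\label{as}
The parameter $\theta_0$ is nonresonant, $A$ is Hurwitz, $(A,B)$ is controllable, and the differential of $\bc_h$ at $\theta_0$ has rank at least $p$.
\end{assumption}

For $K\ge1$, consider the regulator of order $2K+1$ given by
\begin{equation}\label{eq:design}
\dot\xi_j=ij\xi_j-\frac{\tau e}{C(ijI-A)^{-1}B}\quad(0\le j\le K),\qquad
u=\xi_0+2\operatorname{Re}\sum_{j=1}^K\xi_j+\mathcal R(\xi),
\end{equation}
where $\xi_0\in\R$, $\xi_1,\dots,\xi_K\in\mathbb{C}$, and the matrices are the nominal ones. Its linear part is the tuning regulator of \cite{Davison} with the harmonic internal model of \cite{Huang}. Item 1 below is known in substance and is included for comparison.

\begin{proposition}\label{prop:upper}
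Let Assumption \ref{as} hold and let $\tau>0$ be small.
\begin{enumerate}
\item With $\mathcal R=0$, the regulator \eqref{eq:design} stabilizes $\theta_0$, and $\cE_U(\alpha)=O(\alpha^{K+1})$ for some $U$.
\item If $k$ is finite and $K=kh$, there is a $C^k$ function $\mathcal R$ for which \eqref{eq:design} is robustly exact at $\theta_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose $D\mathcal R(0)=0$. At $\tau=0$, the spectrum of $A_c$ consists of that of $A$ and the simple eigenvalues $ij$, $|j|\le K$. The latter move to $ij-\tau+O(\tau^2)$, so $A_c$ is Hurwitz for small $\tau>0$.

By time invariance, it suffices to treat the zero-error solutions $(z^*,u^*)$ in \eqref{eq:ustar}. Put $\xi_j^*=\hat u_j^*e^{ijt}$. By Lemma \ref{lem:input},
\begin{equation}\label{eq:tail}
u^*-\sum_{|j|\le K}\hat u_j^*e^{ijt}=\eps^{K+1}\rho(t,\eps,\theta)
\end{equation}
with $\rho$ analytic. For $\mathcal R=0$, the pair $(z^*,\xi^*)$ thus satisfies the closed-loop equations up to $O(\eps^{K+1})$. This proves item 1.

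For item 2, we express \eqref{eq:tail} as a function of $\xi^*$. Changes of state coordinates and rescalings of $C$ leave $u^*(\eps,\theta)$ unchanged. Since $(A,B)$ is controllable and $C\ne0$, the orbit of $\theta_0$ has dimension $M^2+1$ and codimension $p$. Choose a $p$-dimensional slice $\Sigma$ transversal to the orbit at $\theta_0$. Every nearby parameter is equivalent to a nearby point of $\Sigma$. By Assumption \ref{as}, $\bc_h$ restricted to $\Sigma$ is an immersion at $\theta_0$. For $\xi_1\neq0$, let
\[
\kappa(\xi)=\big(\xi_0/|\xi_1|^2,\ \xi_2/\xi_1^2,\ \dots,\ \xi_h/\xi_1^h\big).
\]
Along $\xi^*$ we have $|\xi_1|=\eps$ and $\arg\xi_1=t$, while $\kappa$ is constant in time. This constant is analytic in $(\eps,\theta)$ and equals $(c_0,c_2,\dots,c_h)$ at $\eps=0$. Hence $(\eps,\theta)\mapsto(\eps,\kappa)$ is an immersion of $\R\times\Sigma$ at $(0,\theta_0)$, and a smooth map $\Theta(\eps,\kappa)$ recovers $\theta$ locally. Let $\chi(\eps,\kappa)$ be a smooth cutoff with small support that equals one near the image of $(0,\theta_0)$. Define
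\[
\mathcal R(\xi)=\chi(|\xi_1|,\kappa)\,|\xi_1|^{K+1}\rho\big(\arg\xi_1,|\xi_1|,\Theta(|\xi_1|,\kappa)\big),
\]
and $\mathcal R=0$ where $\xi_1=0$.

This function has the form $|\xi_1|^n b(\arg\xi_1,|\xi_1|,\kappa)$, with $b$ smooth and compactly supported. Since $h\ge2$, any first partial derivative of such a function has the same form with $n-h$ in place of $n$. The derivatives of $\mathcal R$ of order $l\le k$ are therefore $O(|\xi_1|^{1+(k-l)h})$. It follows that $\mathcal R$ is $C^k$ and $D\mathcal R(0)=0$. Now $(z^*,\xi^*)$ is a small periodic solution of the closed loop with $e=0$, and uniqueness gives $e_{\theta,w}=0$.
\end{proof}

\subsection{Optimal accuracy and least order}
The two propositions combine into our answer to Problem \ref{prob}.

\begin{corollary}[Main result]\label{cor}
Consider \eqref{eq:plant}--\eqref{eq:reg}, with $M\ge1$, $1\le k\le\infty$ and $h=\lfloor(M+1)^2/2\rfloor$.
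\begin{enumerate}
\item Let $\theta_0$ be arbitrary and $3\le\nu\le2kh$. For every $C^k$ regulator of order at most $\nu$ that stabilizes $\theta_0$, and every sufficiently small $U$, there is $c>0$ with $\cE_U(\alpha)\ge c\,\alpha^{\lceil\nu/2\rceil}$ for all small $\alpha$.
\item If a $C^k$ regulator is robustly exact at some $\theta_0$, then $ij$ is an eigenvalue of $F$ for every integer $|j|\le kh$. Its order is thus at least $2kh+1$, and no $C^\infty$ regulator is robustly exact at any $\theta_0$.
\item Under Assumption \ref{as}, both bounds are attained. For $\nu\ge3$, a linear regulator of order at most $\nu$ achieves $\cE_U(\alpha)=O(\alpha^{\lceil\nu/2\rceil})$. For finite $k$, a $C^k$ regulator of order $2kh+1$ is robustly exact.
\end{enumerate}
\end{corollary}

\begin{proof}
In item 1, let $n=\lceil\nu/2\rceil$, so that $2\le n\le kh$. The real matrix $F$ has fewer than $2n+1$ eigenvalues, so it misses $im$ for some $0\le m\le n$. Since $d(m)\le n$, Proposition \ref{prop:lower} applies. Item 2 is immediate from the same proposition. Item 3 is Proposition \ref{prop:upper} with $K=\lceil\nu/2\rceil-1$ and with $K=kh$.
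\end{proof}

\section{Example}\label{sec:ex}
Corollary \ref{cor} allows errors in every entry of the bilinear model. The obstruction to $C^\infty$ regulators can also arise from a single parameter that preserves the Koopman representation. Consider the system of \cite{KBJ} with an actuator gain $\mu$ near $1$:
\[
\dot x_1=\kappa_1x_1+\mu x_1u,\qquad \dot x_2=\kappa_2(x_2-x_1^2)+\mu u,\qquad e=x_2-\tfrac16x_2^3-r,
\]
where $\kappa_1=-0.7$ and $\kappa_2=-0.3$. The ten observables of \cite{KBJ} give an exact bilinear model for every $\mu$.

Suppose that a $C^\infty$ regulator makes the linearized closed loop Hurwitz and gives zero steady-state error for $r=2\eps\cos t$, for all small $\eps$ and all $\mu$ near $1$. On a small periodic solution $\kappa_1+\mu u<0$, so $x_1=0$. Solving $x_2=r+x_2^3/6$ gives $x_2=\sum_{n\text{ odd}}b_nr^n$, with every $b_n>0$. The input is $u_\eps/\mu$, where $u_\eps=\dot x_2-\kappa_2x_2$ does not depend on $\mu$.

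Choose an odd $m>0$ such that $im$ is not an eigenvalue of $F$. Lemma \ref{lem:phi} gives $\Phi(u_\eps/\mu)=0$. The coefficient of $\eps^m$ in the Taylor expansion of the left side is a polynomial in $1/\mu$, whose linear coefficient is $(im-\kappa_2)b_m\ne0$. This polynomial cannot vanish on an interval. Hence no such regulator exists, of any finite order, although a second-order linear controller rejects a matched sinusoid for the same plant \cite{KBJ}.

\section{Conclusion}\label{sec:con}
We determined how far linear regulation of single-input single-output bilinear models can be improved when a small sinusoid must be tracked despite errors in all the matrices. Among error-feedback regulators with a Hurwitz linearized closed loop, exact tracking in class $C^k$ needs $2k\lfloor(M+1)^2/2\rfloor+1$ states. For almost every model with a Hurwitz drift matrix this number suffices, and at each smaller order $\nu\ge3$ a linear regulator has the best error exponent. We have not treated references with several frequencies, sharp bounds for structured model errors, or weaker notions of closed-loop stability.

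\section*{APPENDIX}
We prove Lemma \ref{lem:rank}. Put $n=M-1$, so that $p=n(n+4)+2$ and $(n+2)^2\in\{2h,2h+1\}$. For $|j|\ge2$, write $j^-=j-\operatorname{sgn}j$ and $j^+=j+\operatorname{sgn}j$.

\medskip\noindent\emph{Step 1: a test family.}
With $\Lambda=\operatorname{diag}(a_1,\dots,a_n)$ and $\mathbf 1$ the vector of ones, consider the complex parameters
\[
A=i\begin{bmatrix}a_0&0\\0&\Lambda\end{bmatrix},\quad
B=i\begin{bmatrix}1\\P\end{bmatrix},\quad
N=i\begin{bmatrix}\delta\beta&\delta D\\R&Q\end{bmatrix},\quad
C=\begin{bmatrix}1&\delta\mathbf 1^T\end{bmatrix}.
\]
At $\delta=0$ we have $\Delta_j=i^M\prod_{l=1}^n(j-a_l)$. The solution of \eqref{eq:lead} is then $Z_j=(\zeta_j,x_j)$, where $\zeta_{\pm1}=1/(\pm1-a_0)$, $\zeta_j=c_j=0$ for $j\ne\pm1$, and
\begin{gather*}
(\pm I-\Lambda)x_{\pm1}=P,\qquad(\pm2I-\Lambda)x_{\pm2}=R\zeta_{\pm1}+Qx_{\pm1},\\
(jI-\Lambda)x_j=Qx_{j^-}\quad(|j|\ge3),\qquad -\Lambda x_0=(2I-\Lambda)x_2+(-2I-\Lambda)x_{-2}.
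\end{gather*}
The first row of \eqref{eq:lead}, together with $CZ_j=0$, gives $c_j=-\delta f_j+O(\delta^2)$, where
\begin{align*}
f_j&=(j-a_0)\mathbf 1^Tx_j+Dx_{j^-}+\beta\zeta_{j^-}\qquad(|j|\ge2),\\
f_0&=f_2+f_{-2}+2g,\qquad g=\sum_{l=1}^n(a_0/a_l-1)(x_{2,l}-x_{-2,l}).
\end{align*}
We differentiate with respect to the parameters other than $\delta$, and evaluate at $D=0$ and $Q=\operatorname{diag}(q_1,\dots,q_n)$. We shall prove that, for generic values of the remaining parameters:
\begin{itemize}
\item[(A)] the differentials of $f_j$, $j\in J_h$, have rank $p$;
\item[(B)] if $n\ge1$ and $a_n$ is held fixed at $m\ge h$, the differentials of $f_j$, $j\in J_{h-1}$, are independent.
\end{itemize}

These claims imply the lemma. By (A), with small $\delta\ne0$, a $p\times p$ minor of the differential of $\bc_h$ is a nonzero rational function. This gives item 1.

For item 2, take a generic point as in (B), with $\delta=0$. There $\Delta_m=0$, while $\det(\pm iI-A)$ and the other $\Delta_j$ are nonzero. The functions $c_j/\delta$, $j\in J_{h-1}$, and $\Delta_mc_m/\delta$ are holomorphic nearby. The last one is nonzero at the point, because $f_m$ has the simple pole $(m-a_0)q_nx_{m-1,n}/(m-a_n)$. At fixed $\delta=0$, the differential of $\Delta_m$ is a nonzero multiple of $da_n$, so by (B) it is independent of the differentials of the $c_j/\delta$. The implicit function theorem gives arbitrarily close points with $\delta\ne0$ and $\Delta_m=0$. Any sufficiently close one serves as $\theta^\sharp$.

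\medskip\noindent\emph{Step 2: removing the harmonics $0$ and $\pm2$.}
For each $l$, the map $(P_l,R_l)\mapsto(x_{2,l},x_{-2,l})$ has determinant equal to $q_l(a_0-a_l)$ times a nonzero factor. We may thus use $x_{\pm2}$ as parameters in place of $P,R$. We also replace the row $f_0$ of the Jacobian by $g$.

The parameter $\beta$ occurs only in the terms $\beta\zeta_{\pm1}$ of $f_{\pm2}$. A minor containing the rows $f_{\pm2}$ and the columns $\beta,a_0$ is therefore affine in $\beta$. Its slope is $\pm\zeta_1\zeta_{-1}(\zeta_1-\zeta_{-1})\neq0$ times the minor without these rows and columns. We may delete them, which proves (A) for $n=0$. There remain $n(n+4)$ columns, those of $a_1,\dots,a_n$, $D$, $Q$ and $x_{\pm2}$, except that the column $a_n$ is absent in (B).

For $n=1$ we have $h=4$, and (B) concerns the rows $g$ and
\[
f_{\pm3}=\Big(\frac{\pm3-a_0}{\pm3-m}\,q_1+D\Big)x_{\pm2}.
\]
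Their minor in the columns $x_2,q_1,D$ is nonzero when $a_0\ne m$ and $x_{\pm2}\ne0$. This proves (B) for $n=1$.

In the other cases, form a square matrix from the row $g$ and the first rows $f_j$ in the list $j=-3,3,-4,4,\dots$. In (A) we take $(n+2)^2-5$ of them, all with $|j|\le h$. In (B) we take $(n+2)^2-6$ of them, namely those with $3\le|j|\le h-1$ and possibly $j=-h$.

Let $l=n$ in (A) and $l=1$ in (B). The only entry with a double pole at $a_l=0$ is $\partial g/\partial a_l=-a_0(x_{2,l}-x_{-2,l})/a_l^2$, and the rows $f_j$ have no pole there. We may therefore delete the row $g$ and the column $a_l$, and set $a_l=0$. Call the resulting matrix $\cM_n$. Its \emph{frozen} parameters, which have no columns, are
\[
a_n=0\ \text{ in (A)},\qquad a_1=0,\ a_n=m\ \text{ in (B)}.
\]
The other $a_l$, including $a_0$, are taken generic. It suffices to show that $\cM_n$ is nonsingular for one choice of $x_{\pm2}$ and $q_1,\dots,q_n$.

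\medskip\noindent\emph{Step 3: the columns.}
We view columns as sequences in $j$, with a positive and a negative side. Define $\phi_l$ by $\phi_l(\pm2)=1$ and $(j-a_l)\phi_l(j)=q_l\phi_l(j^-)$. In (B), $\phi_n$ is used only for $j<m$. Let $\phi_l^\pm$ equal $\phi_l$ on the indicated side and zero on the other. Put $\sigma_l=(-1)^l$, and choose $x_{\pm2}$ so that the sequences $X_l(j)=x_{j,l}$ are
\[
X_n=\phi_n,\qquad X_l=\phi_l^{\sigma_l}\quad(l<n).
\]
Divide row $j$ by $j-a_0$. After elementary column operations, the columns of $x_{\pm2,l}$, $Q_{ll}$, $D_l$ and $a_l$ are
\begin{equation}\label{eq:cols}
\phi_l^\pm,\qquad |j|X_l,\qquad \frac{X_l}{j-a_0},\qquad \eta_lX_l .
\end{equation}
Here $\eta_l(j)$ is the sum of $1/(t-a_l)$ over the integers $t$ from $3\operatorname{sgn}j$ to $j$, and the last column is absent if $a_l$ is frozen. For $s\ne l$, the column $S_{sl}$ of $Q_{sl}$ solves
\begin{equation}\label{eq:S}
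(j-a_s)S_{sl}(j)=q_sS_{sl}(j^-)+X_l(j^-),\qquad S_{sl}(\pm2)=0.
\end{equation}

Let $(TX)(j)=X(j^+)$. For $0\le s\le n$, define a matrix $\cM_s$ with one group of columns for each $1\le l\le s$. Group $l$ consists of \eqref{eq:cols}, the columns $S_{tl}$ with $1\le t\le s$ and $t\ne l$, and the shifts $TX_l,\dots,T^{n-s}X_l$. For $s=n$ this is the matrix of Step 2. Each group has $n+4$ columns, or $n+3$ if $a_l$ is frozen. For $l<n$, all of them are supported on side $\sigma_l$, except one that is supported on the opposite side. For $s<n$, we give $\cM_s$ on each side as many consecutive rows, starting at $|j|=3$, as it has columns supported there.

Thus $\cM_n$ has $n+3$ more rows than $\cM_{n-1}$. Since the signs $\sigma_l$ alternate, the number of added negative rows minus the number of added positive rows is $-(n+1)$ for even $n$. For odd $n$, it is $0$ in (A) and $2$ in (B). In every case, each side gains at least one row.

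\medskip\noindent\emph{Step 4: induction on $s$.}
The empty matrix $\cM_0$ is nonsingular. Fix nonzero $q_1,\dots,q_{s-1}$ with $\cM_{s-1}$ nonsingular, and let $q=q_s\to\infty$. In a group $l<s$, only $S_{sl}$ depends on $q$. With $(\mathcal LX)(j)=(j^+-a_s)X(j^+)$, its recurrence reads $(\mathcal L-q)S=X_l$. By adding multiples of the columns $\phi_s^\pm$, we may replace $S_{sl}$ by any solution of this recurrence. One solution, supported on side $\sigma_l$, is
\[
S=-\sum_{t=0}^{n-s+1}q^{-t-1}\mathcal L^tX_l+O(q^{-(n-s+3)}),
\]
where the remainder is found by solving inward from the value zero in the outermost row. Moreover,
\[
\mathcal LT^tX_l=q_lT^tX_l+(a_l-a_s-\sigma_lt)\,T^{t+1}X_l .
\]
The last coefficient is nonzero for $0\le t\le n-s$. This follows from genericity unless both parameters are frozen, in which case $s=n$, $t=0$ and the coefficient is $-m$. Subtracting multiples of $X_l,\dots,T^{n-s}X_l$ and rescaling therefore turns $S_{sl}$ into $T^{n-s+1}X_l+O(1/q)$. So the groups $l<s$ converge to those of $\cM_{s-1}$.

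In group $s$, equation \eqref{eq:S} gives, for $l<s$,
\[
qS_{ls}(j)=X_s(j)\Big(1+\frac{a_l-a_s}{j-a_l}+O(1/q)\Big).
\]
For the shifts we expand $T^tX_s/X_s$ in partial fractions. After operations within the group, its columns take the form $\phi_s(j)(b(j)+O(1/q))$. Here $b$ runs over the indicator functions $1_\pm$ of the two sides and the following functions, restricted to the support of $X_s$:
\begin{equation}\label{eq:block}
|j|,\qquad \frac1{j-a_l}\ \ (0\le l<s),\qquad \frac1{j+\sigma_st-a_s}\ \ (1\le t\le n-s),\qquad \eta_s\ \ (\text{unless $a_s$ is frozen}).
\end{equation}

Apply the Laplace expansion along group $s$. Every other column is supported on one side, so in a nonzero term, group $s$ takes a fixed number of rows from each side. Since $\phi_s(j)$ is a nonzero multiple of $q^{|j|-2}$, the highest possible power of $q$ occurs only when it takes the outermost rows. The coefficient of this power is a nonzero multiple of $\det\cM_{s-1}\cdot\det\mathcal B_s$, where $\mathcal B_s$ is the matrix of the functions $b$ on those rows. It remains to show that each $\mathcal B_s$ is generically nonsingular.

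\medskip\noindent\emph{Step 5: the blocks $\mathcal B_s$.}
Let $s=n$. There are $n+3$ rows, with at least one on each side, and the last two types in \eqref{eq:block} are absent. In (A), one side has at least two rows, so $1_+,1_-,|j|$ are independent. In (B) we have $n\ge2$, so one side has at least three rows, and $1_+,1_-,|j|,1/j$ are independent. Each remaining column is $1/(j-a_l)$ with a free parameter $a_l$. The vectors $(1/(j-a))_j$ span the whole space as $a$ varies, so generic choices complete a basis.

Let $s<n$. Delete the single row on the side opposite to $\sigma_s$, together with its indicator column. Apart from $\eta_s$, the columns are, up to sign, $1$, $j$, and $n$ simple fractions with distinct poles. A nontrivial combination of them has a nonzero numerator of degree at most $n+1$, so it cannot vanish on $n+2$ rows. This settles the case where $a_s$ is frozen.

If $a_s$ is not frozen, let it tend to the outermost row index $j_*$. The column $\eta_s$ has a pole only in row $j_*$, and the column $1/(j+\sigma_st-a_s)$ has a pole only in row $j_*-\sigma_st$. Up to sign, the coefficient of $(a_s-j_*)^{-(n-s+1)}$ in the determinant is the determinant of $1$, $j$ and $1/(j-a_l)$, $0\le l<s$, on the other $s+2$ rows. It is nonzero by the same degree count.

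Each $\det\mathcal B_s$ is thus a nonzero rational function of the unfrozen $a_l$, and generic values make all of them nonzero. Choosing $q_1,\dots,q_n$ successively large makes $\cM_n$ nonsingular. This proves (A), (B) and Lemma \ref{lem:rank}. \qed

\begin{thebibliography}{99}
\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{Davison} E. J. Davison, ``Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{IB} A. Isidori and C. I. Byrnes, ``Output regulation of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{BDIK} C. I. Byrnes, F. Delli Priscoli, A. Isidori and W. Kang, ``Structurally stable output regulation of nonlinear systems,'' \emph{Automatica}, vol. 33, 1997.
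\bibitem{Huang} J. Huang, ``Asymptotic tracking and disturbance rejection in uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{APM} D. Astolfi, L. Praly and L. Marconi, ``Nonlinear robust periodic output regulation of minimum phase systems,'' arXiv:2109.06504.
\bibitem{HC} J. Huang and Z. Chen, ``A general framework for tackling the output regulation problem,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{BI} C. I. Byrnes and A. Isidori, ``Nonlinear internal models for output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{MPI} L. Marconi, L. Praly and A. Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol. 45, 2007.
\bibitem{KBJ} B. Kieboom, M. Bartzioka and M. Jafarian, ``Utility of the Koopman operator in output regulation of disturbed nonlinear systems,'' arXiv:2210.00040.
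\bibitem{NW} V. Natarajan and G. Weiss, ``Minimal order controllers for output regulation of nonlinear systems,'' arXiv:1901.01389.
\bibitem{BAM} M. Bin, D. Astolfi and L. Marconi, ``About robustness of control systems embedding an internal model,'' arXiv:2010.08794.
\bibitem{ZZ} J. Zha and Z. Zhang, ``Robust output regulation of uncertain linear time-varying systems,'' arXiv:2601.17464.
\bibitem{PWN} A. Pavlov, N. van de Wouw and H. Nijmeijer, \emph{Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach}. Birkh\"auser, 2006.
\bibitem{KGA} D. S. Karachalios, I. V. Gosea and A. C. Antoulas, ``On bilinear time domain identification and reduction in the Loewner framework,'' arXiv:2003.08711.
\end{thebibliography}

\end{document}
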